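\documentclass{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage{hyperref}

\title{From Random Neural Networks to Lattice Models\\ by a Linear Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem*{theorem}{Main Result}
\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
Schoenholz, Pennington, and Sohl-Dickstein found that the pre-activations of a random neural network are distributed like the spins of a one-dimensional lattice model. The usual derivations either pass through Fourier space or condition on successive layers and quote the one-layer case as a fact about Gaussian vectors. In this work we give a self-contained proof that consists of one linear substitution, made at each neuron. Its effect on lengths is the quadratic term of the lattice energy, and its effect on volumes is the log-determinant. The proof needs no auxiliary fields, conditional distributions, or theory of Gaussian vectors. It applies to all widths, datasets, nonlinearities, and losses, including cases in which the correlation matrices are singular. Finally, we bound the probability of these singular cases in wide networks.
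\end{abstract}

\section{Introduction}

Networks with random weights describe both the starting point of gradient descent and the prior of a Bayesian model. Much of their theory at finite width rests on the fact that the weights can be eliminated in favor of the pre-activations. \citet{schoenholz2017} formulated this as an exact correspondence with a lattice model, which they called the Stochastic Neural Network. Each layer is a site, neighboring sites interact, and the inputs and the loss enter at the two ends of the chain.

The correspondence has since been derived many times. For example, \citet[Appendix C]{lee2018} factored the distribution into conditionally Gaussian layers; \citet{aitchison2020} represented each layer by a square root of its kernel acting on independent Gaussians; \citet[Chapter 4]{roberts2022} obtained the distribution of a layer from Wick contractions and from auxiliary fields; and \citet[Section 6.6]{helias2026} used $\delta$-function constraints. The simplest argument we know of is the one by conditioning, which remains in current use \citep{nica2026,caesar2026}.

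In the different setting of optimization, \citet[Section 3.1]{jacot2022} split each weight matrix into the smallest matrix that produces the given pre-activations and an orthogonal residual. By setting the residual to zero they rewrote the minimization of an $L^2$-regularized loss in terms of pre-activations. Their objective has the form of the lattice energy without its log-determinant.

In this paper we observe that the same splitting, with the residual integrated rather than set to zero, proves the whole correspondence. The missing log-determinant is its Jacobian. The splitting itself is classical: it underlies least squares and the geometric treatment of the normal distribution. Eliminating layers from the output backwards is also familiar, for instance from \citet{li2021}. What we contribute is the short proof that these ideas give. It takes three paragraphs (appendix~\ref{app:main}) and relies on no other result in this paper.

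\section{Background}\label{sec:background}

We first recall what the existing proofs require. \citet{schoenholz2017} impose the definition of each pre-activation with a $\delta$-function and write it as an oscillatory integral over an auxiliary field. They exchange the order of integration and complete a complex square to remove the weights and biases. They then assume that the resulting correlation matrices have full rank, and remove the auxiliary fields by a second complex Gaussian integral.

The proof by conditioning has four steps. First, independence of the weights in different layers shows that the pre-activations form a Markov chain when there is no loss. Second, each transition is a linear image of a Gaussian vector, hence Gaussian, and its covariance is computed. Third, a centered Gaussian distribution is determined by its covariance, and has the familiar density when that covariance is invertible. Fourth, the densities are multiplied and reweighted by the loss.

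The second and third steps are normally quoted. Together they say that if $\theta$ is a standard Gaussian vector and $A$ is a rectangular matrix of full row rank, then $A\theta$ has density proportional to
\begin{equation}\label{eq:one_layer}
|AA^T|^{-1/2}\exp\left[-\tfrac12\bm z^T(AA^T)^{-1}\bm z\right].
\end{equation}
This is already the correspondence for a network with one layer, and it is where the inverse and the determinant come from. A reader who takes eq.~\eqref{eq:one_layer} for granted will find the conditioning proof brief. A complete version must also prove it, by Fourier transformation or by a change of variables. Our simplification is that the change of variables can be made directly in the partition function of the deep network, after which none of the four steps is needed.

We use Tonelli's theorem, the integral $\int e^{-s^2/2}ds=\sqrt{2\pi}$, and the rule for linear substitutions. The rule says that if $\theta=Ty$ is a linear bijection between Euclidean spaces, with Gram matrix $G=T^TT$, then
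\begin{equation}\label{eq:gram}
|\theta|^2=y^TGy,\qquad d\theta=|G|^{1/2}\,dy.
\end{equation}
Here and below $|G|$ denotes the determinant of a matrix $G$. To suppress constants, we divide Lebesgue measure on every $d$-dimensional Euclidean space by $(2\pi)^{d/2}$. Thus $\int dk\,e^{-|k|^2/2}=1$ in every dimension, including dimension zero.

\section{An Exact Change of Variables}

Consider a fully-connected network with layers $l=0,\dots,L$, weights $W^l\in\mathbb R^{N_{l+1}\times N_l}$, and biases $b^l\in\mathbb R^{N_{l+1}}$. Let $\{(x_i,t_i):i\in\mathcal M\}$ be a dataset of size $m=|\mathcal M|$. Greek indices label neurons and Roman indices label inputs. The pre-activations are
\begin{equation}
z^l_{\alpha;i}=\sum_\beta W^l_{\alpha\beta}h^l_{\beta;i}+b^l_\alpha,\qquad h^0_i=x_i,\qquad h^{l+1}_i=\phi^{l+1}(z^l_i),
\end{equation}
where the nonlinearities act entrywise. We write $\bm z^l_\alpha=(z^l_{\alpha;i})_{i\in\mathcal M}\in\mathbb R^m$ for the response of one neuron to the dataset. The ensemble of \citet{schoenholz2017} has density $e^{-\mathcal L}/Q$, where $Q=\int[dW][db]e^{-\mathcal L}$ and
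\begin{align}
\mathcal L&=D(z)+\sum_{l=0}^L\Bigg(\frac{N_l}{2\sigma_w^2}\sum_{\alpha,\beta}(W^l_{\alpha\beta})^2+\frac1{2\sigma_b^2}\sum_\alpha(b^l_\alpha)^2\Bigg),\\
D(z)&=\frac{J_D}2\sum_{i\in\mathcal M}\ell(\phi^{L+1}(z^L_i),t_i).
\end{align}
We assume only that $\sigma_w,\sigma_b>0$ and that the $\phi^l$ and the loss $\ell$ are real-valued Borel functions.

The lattice model is written in terms of the $m\times m$ correlation matrices
\begin{equation}
\bm\Sigma^l_{ij}=\frac{\sigma_w^2}{N_l}\sum_\beta h^l_{\beta;i}h^l_{\beta;j}+\sigma_b^2.
\end{equation}
The matrix $\bm\Sigma^0$ is fixed by the inputs, and each later $\bm\Sigma^l$ is a function of $z^{l-1}$. Being symmetric, $\bm\Sigma^l$ is invertible on its range $V^l$, and we take its inverse and determinant there. The symbol $\int[dz]$ denotes the iterated integral over all $\bm z^l_\alpha\in V^l$, with layer $0$ outermost. When $\bm\Sigma^l$ has full rank, $V^l=\mathbb R^m$ and these symbols have their ordinary meanings. We can now state the correspondence (see appendix~\ref{app:main} for the proof).

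\begin{theorem}
For all widths, all datasets, and every Borel function $F\ge0$ of the pre-activations,
\begin{align}
&\int[dW][db]\,e^{-\mathcal L}F(z)\nonumber\\
&\quad=C\int[dz]\,F(z)\exp\Bigg[-D(z)-\frac12\sum_{l=0}^L\sum_{\alpha=1}^{N_{l+1}}\Big((\bm z^l_\alpha)^T(\bm\Sigma^l)^{-1}\bm z^l_\alpha+\ln|\bm\Sigma^l|\Big)\Bigg],\label{eq:main}
\end{align}
where $C=\prod_l\big(\sigma_b(\sigma_w/\sqrt{N_l})^{N_l}\big)^{N_{l+1}}$. In particular, $Q/C$ is the partition function of the Stochastic Neural Network, and whenever $Q<\infty$ the pre-activations have the joint distribution of this lattice model.
\end{theorem}

With $F=1$ and matrices of full rank, eq.~\eqref{eq:main} is the formula of \citet{schoenholz2017}. They omit the constant and leave the sum over $\alpha$ implicit. That sum must include the log-determinant, as it does in their formula for a single input. Their hypothesis $N_l\gg m$ serves only to motivate the assumption of full rank, and we do not need it.

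Each term of the energy has a geometric meaning. Once all the pre-activations are prescribed, the network equations are \emph{linear} in the weights and biases, whatever the nonlinearities. The networks that realize a given $z$ therefore form an affine subspace. The quadratic term is the least value of the regularizer on this subspace, and the log-determinant converts volume in parameter space to volume in $z$.

The substitution does not require the weights to be Gaussian or independent. To make this explicit, let $\theta$ collect the rescaled parameters $\sqrt{N_l}W^l_{\alpha\beta}/\sigma_w$ and $b^l_\alpha/\sigma_b$, and replace $e^{-|\theta|^2/2}$ by any function of the total norm.

\begin{corollary}\label{cor:radial}
Suppose that $N_l+1\ge m$ for $0\le l\le L$, and that $F\ge0$ is Borel and vanishes whenever some $\bm\Sigma^l$ is singular. Let $d=\sum_{l=0}^LN_{l+1}(N_l+1-m)$. For every Borel $g\ge0$,
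\begin{align}
\int[d\theta]\,g(|\theta|^2)F(z)=\int[dz]\,&F(z)\prod_{l,\alpha}|\bm\Sigma^l|^{-1/2}\nonumber\\
&\times\int_{\mathbb R^d}dk\;g\Big(|k|^2+\sum_{l,\alpha}(\bm z^l_\alpha)^T(\bm\Sigma^l)^{-1}\bm z^l_\alpha\Big).
\end{align}
\end{corollary}

\section{Wide Stochastic Neural Networks}\label{sec:wide}

The Main Result holds at every rank, so it needs nothing from this section. It is nevertheless natural to ask how far $N_l\gg m$ justifies the original assumption of full rank.

For a single input $\bm\Sigma^l\ge\sigma_b^2$, and the assumption always holds. In general, $\bm\Sigma^0$ has full rank exactly when the vectors $(x_i,1)$ are linearly independent. This is true of generic inputs when $N_0\ge m-1$, but it fails at every width if an input is repeated. For the rest of this section we assume that $\bm\Sigma^0$ has full rank, that $m\ge2$, and that $L\ge1$. Let $p$ be the probability at $J_D=0$ that some $\bm\Sigma^l$ is singular. The following two results are proved in appendix~\ref{app:wide}.

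\begin{result}\label{res:rank}
Suppose that $N_1,\dots,N_L\ge m-1$. If every level set of $\phi^1,\dots,\phi^L$ has Lebesgue measure zero, then $p=0$. If instead these nonlinearities all equal $\max(0,z)$, then
\begin{equation}\label{eq:relu}
0<p\le\sum_{l=1}^L\binom{N_l}{m-2}2^{-(N_l-m+2)}.
\end{equation}
\end{result}

Reweighting by the loss does not change null sets. For linear, $\tanh$, and leaky rectified linear networks, the full-rank formula is therefore exact at any $J_D$. For rectified linear networks it omits a set of positive probability, which eq.~\eqref{eq:main} includes. The role of inactive layers here is known from the exact priors of \citet{zavatone2021} and \citet{noci2021}. For full-rank results with analytic nonlinearities, see \citet{holzmuller2021}.

For much more general nonlinearities, the omitted set is still negligible in wide networks.

\begin{result}\label{res:wide}
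Suppose that $D\ge0$, and that each of $\phi^1,\dots,\phi^L$ is polynomially bounded and is not almost everywhere constant. Let $N_1,\dots,N_L\to\infty$ with everything else fixed. Then the probability under $e^{-\mathcal L}/Q$ that some $\bm\Sigma^l$ is singular is $\mathcal O(\sum_{l=1}^LN_l^{-1})$.
\end{result}

By the Main Result, this probability equals the total variation distance between the distribution of the pre-activations and the lattice model normalized over full-rank configurations.

\section{Discussion}

We have shown that the Stochastic Neural Network is the original ensemble written in coordinates adapted to the data. The parameters of each neuron split into a part that is determined by its pre-activations and a part that has no effect on the dataset. One Gram matrix then supplies both terms of the lattice energy, and singular correlation matrices need no separate argument.

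This also relates two descriptions of a regularized network. Minimizing over the residuals gives the objective of \citet{jacot2022}, while integrating over them gives the energy of \citet{schoenholz2017}. The two differ by the Jacobian alone.

The proof does use two features of the architecture: each neuron has its own parameters, and its inputs are computed from earlier neurons. The second feature fails for the network on a ring that \citet{schoenholz2017} go on to study. That model is defined directly by its energy, and we make no claim about it or about its saddle point approximations.

\section{Appendix}

\subsection{Proof of the Main Result}\label{app:main}

\begin{proof}
Let $\theta^l_\alpha=(\sqrt{N_l}\,W^l_{\alpha\cdot}/\sigma_w,\;b^l_\alpha/\sigma_b)\in\mathbb R^{N_l+1}$ be the rescaled parameters of one neuron, and let $A^l$ be the matrix whose $i$th row is $(\sigma_wh^l_i/\sqrt{N_l},\;\sigma_b)$. Then $[dW][db]=C[d\theta]$, and the definitions read
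\begin{equation}
\bm z^l_\alpha=A^l\theta^l_\alpha,\qquad\bm\Sigma^l=A^l(A^l)^T,\qquad\mathcal L=D(z)+\frac12\sum_{l,\alpha}|\theta^l_\alpha|^2.
\end{equation}

Fix a neuron, hold the earlier layers fixed, and drop the indices. The matrices $A$ and $\bm\Sigma=AA^T$ have the same range $V$. Substitute
\begin{equation}\label{eq:substitution}
\theta=A^T\bm\Sigma^{-1}\bm z+k,\qquad\bm z\in V,\quad k\in\ker A.
\end{equation}
This is a linear bijection, with inverse $\bm z=A\theta$, $k=\theta-A^T\bm\Sigma^{-1}A\theta$. In particular, $\bm z$ is the pre-activation of the neuron. The two summands are orthogonal because $Ak=0$, so
\begin{equation}\label{eq:length}
|\theta|^2=\bm z^T\bm\Sigma^{-1}AA^T\bm\Sigma^{-1}\bm z+|k|^2=\bm z^T\bm\Sigma^{-1}\bm z+|k|^2.
\end{equation}
The Gram matrix of the substitution is therefore $\operatorname{diag}(\bm\Sigma^{-1},I)$, and eq.~\eqref{eq:gram} gives $d\theta=|\bm\Sigma|^{-1/2}d\bm z\,dk$. Hence
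\begin{equation}\label{eq:neuron}
e^{-|\theta|^2/2}\,d\theta=\exp\left[-\tfrac12\left(\bm z^T\bm\Sigma^{-1}\bm z+\ln|\bm\Sigma|\right)\right]d\bm z\;\,e^{-|k|^2/2}\,dk.
\end{equation}

By Tonelli's theorem, the left side of eq.~\eqref{eq:main} is an iterated integral with layer $0$ outermost and layer $L$ innermost. Apply eq.~\eqref{eq:neuron} to each neuron, working from the inside out. When we reach $\theta^l_\alpha$, the matrix $A^l$ is fixed by the outer variables. The factor $Fe^{-D}$ and the integrals already rewritten depend on $\theta^l_\alpha$ only through $\bm z^l_\alpha$. Thus $k$ occurs only in $\int dk\,e^{-|k|^2/2}=1$. What remains after the last neuron is the right side of eq.~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radial}]
Make the substitutions~\eqref{eq:substitution} in the same order, keeping the integrals over $k$. Only matrices of full rank contribute, so an orthonormal basis identifies each $\ker A^l$ with $\mathbb R^{N_l+1-m}$. By eq.~\eqref{eq:length} the integrand depends on $k$ only through $|k|^2$, so the choice of basis does not matter. Each neuron contributes the Jacobian $|\bm\Sigma^l|^{-1/2}$, and Tonelli's theorem collects the integrals over $k$ into one integral over $\mathbb R^d$.
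\end{proof}

\subsection{Theoretical Results on Wide Stochastic Networks}\label{app:wide}

For a positive definite $m\times m$ matrix $\bm\Sigma$, write $\rho_{\bm\Sigma}(u)=|\bm\Sigma|^{-1/2}e^{-u^T\bm\Sigma^{-1}u/2}$. Set $J_D=0$, fix $1\le l\le L$, and condition on values of the layers before $l-1$ for which $\bm\Sigma^{l-1}$ has full rank. Apply the Main Result to the network truncated at layer $l-1$. It shows that the vectors $u_\beta=\bm z^{l-1}_\beta$, for $1\le\beta\le N_l$, are independent with density $\rho_{\bm\Sigma^{l-1}}$. Writing $\bm1$ for the vector of ones, we have
\begin{equation}\label{eq:average}
\bm\Sigma^l=\frac{\sigma_w^2}{N_l}\sum_{\beta=1}^{N_l}\phi^l(u_\beta)\phi^l(u_\beta)^T+\sigma_b^2\bm1\bm1^T.
\end{equation}
Both proofs start from this description.

\begin{proof}[Proof of Result~\ref{res:rank}]
Let $S_\beta$ be the span of $\bm1,\phi^l(u_1),\dots,\phi^l(u_\beta)$, so that $\dim S_0=1$ and $S_{N_l}=V^l$. Say that $\beta$ \emph{stalls} if $S_\beta=S_{\beta-1}\ne\mathbb R^m$. If $\bm\Sigma^l$ is singular, the dimension rises at most $m-2$ times, so at least $s=N_l-m+2\ge1$ indices stall.

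Condition also on $u_1,\dots,u_{\beta-1}$, and suppose that $S_{\beta-1}\ne\mathbb R^m$. Choose a vector $c$ orthogonal to $S_{\beta-1}$ with some $c_i\ne0$. A stall at $\beta$ forces
\begin{equation}\label{eq:stall}
\phi^l(u_{\beta;i})=-c_i^{-1}\sum_{j\ne i}c_j\phi^l(u_{\beta;j}).
\end{equation}
With the other coordinates fixed, this confines $u_{\beta;i}$ to one level set of $\phi^l$. If the level sets are null, Tonelli's theorem shows that a stall has probability zero. Then $\bm\Sigma^l$ has full rank almost surely, and $p=0$ by induction on $l$.

For the rectified linear unit, eq.~\eqref{eq:stall} has at most one solution with $u_{\beta;i}>0$. A stall therefore has conditional probability at most $P(u_{\beta;i}\le0)=1/2$. By successive conditioning, any $s$ given indices all stall with probability at most $2^{-s}$. A union bound over these sets of indices, and over the first singular layer, gives the upper bound in eq.~\eqref{eq:relu}. Finally, $z^0$ has a positive density, so with positive probability all its entries are negative. In that case $\bm\Sigma^1=\sigma_b^2\bm1\bm1^T$ is singular.
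\end{proof}

The last proof combines two standard ideas, the propagation of positive definiteness \citep[Appendix A.4]{jacot2018} and the layerwise concentration of the kernel (see, for example, \citealp{hanin2021}).

\begin{proof}[Proof of Result~\ref{res:wide}]
For positive definite $\bm\Sigma$, let
\begin{equation}
\Psi^l(\bm\Sigma)=\sigma_w^2\int du\,\rho_{\bm\Sigma}(u)\,\phi^l(u)\phi^l(u)^T+\sigma_b^2\bm1\bm1^T.
\end{equation}
This matrix is positive definite. Otherwise $c\cdot\phi^l(u)=0$ for almost every $u$, for some vector $c$ with $c_i\ne0$. Fixing typical values of the coordinates other than $u_i$ would then show that $\phi^l$ is almost everywhere constant. On a compact set of positive definite matrices we have $\rho_{\bm\Sigma}(u)\le Be^{-a|u|^2}$ for constants $a,B>0$. Hence $\Psi^l$ is continuous, and the fourth moments of $\phi^l(u)$ are bounded on such a set.

Let $K^0=\{\bm\Sigma^0\}$. Recursively, let $K^l$ be the closed $\delta_l$-neighborhood of $\Psi^l(K^{l-1})$ among symmetric matrices, with $\delta_l>0$ so small that all its elements are positive definite. These compact sets do not depend on $N_1,\dots,N_L$. At $J_D=0$, given earlier layers with $\bm\Sigma^{l-1}\in K^{l-1}$, eq.~\eqref{eq:average} is an average of $N_l$ independent matrices with mean $\Psi^l(\bm\Sigma^{l-1})$ and uniformly bounded variances. By Chebyshev's inequality it lies outside $K^l$ with probability $\mathcal O(N_l^{-1})$. Summing over layers, $\bm\Sigma^l\in K^l$ for every $l$ except with probability $\mathcal O(\sum_lN_l^{-1})$. This bounds $p$.

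It remains to restore the loss. Since $e^{-D}\le1$, the probability of a singular matrix under $e^{-\mathcal L}/Q$ is at most $pC/Q$. The function
\begin{equation}
H(\bm\Sigma)=\int e^{-D(z)}\prod_\alpha\rho_{\bm\Sigma}(\bm z^L_\alpha)\,d\bm z^L_\alpha
\end{equation}
is positive and continuous on $K^L$, and it does not depend on $N_1,\dots,N_L$. For large widths, $\bm\Sigma^L\in K^L$ with probability at least $1/2$ at $J_D=0$. Therefore $Q/C\ge\frac12\min_{K^L}H>0$, which completes the proof.
\end{proof}

\begin{thebibliography}{14}

\bibitem[Aitchison(2020)]{aitchison2020}
L.~Aitchison.
\newblock Why bigger is not always better: on finite and infinite neural networks.
\newblock \emph{International Conference on Machine Learning}, 2020. arXiv:1910.08013.

\bibitem[Caesar(2026)]{caesar2026}
A.~Caesar.
\newblock Finite-width shift of the edge of chaos in deep neural networks.
\newblock arXiv:2611.06582, 2026.

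\bibitem[Hanin(2021)]{hanin2021}
B.~Hanin.
\newblock Random neural networks in the infinite width limit as Gaussian processes.
\newblock arXiv:2107.01562, 2021.

\bibitem[Helias et~al.(2026)]{helias2026}
M.~Helias, J.~Lindner, L.~Schutzeichel, and Z.~Ringel.
\newblock Lecture notes: From Gaussian processes to feature learning.
\newblock arXiv:2602.12855, 2026.

\bibitem[Holzm\"uller(2021)]{holzmuller2021}
D.~Holzm\"uller.
\newblock On the universality of the double descent peak in ridgeless regression.
\newblock \emph{International Conference on Learning Representations}, 2021. arXiv:2010.01851.

\bibitem[Jacot et~al.(2018)]{jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler.
\newblock Neural tangent kernel: Convergence and generalization in neural networks.
\newblock \emph{Neural Information Processing Systems}, 2018. arXiv:1806.07572.

\bibitem[Jacot et~al.(2022)]{jacot2022}
A.~Jacot, E.~Golikov, C.~Hongler, and F.~Gabriel.
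\newblock Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity.
\newblock \emph{Neural Information Processing Systems}, 2022. arXiv:2205.15809.

\bibitem[Lee et~al.(2018)]{lee2018}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein.
\newblock Deep neural networks as Gaussian processes.
\newblock \emph{International Conference on Learning Representations}, 2018. arXiv:1711.00165.

\bibitem[Li and Sompolinsky(2021)]{li2021}
Q.~Li and H.~Sompolinsky.
\newblock Statistical mechanics of deep linear neural networks: The backpropagating kernel renormalization.
\newblock \emph{Physical Review X}, 11:031059, 2021.

\bibitem[Nica and Ortmann(2026)]{nica2026}
M.~Nica and J.~Ortmann.
\newblock Para-Gaussian approximations of random deep neural networks.
\newblock arXiv:2610.37388, 2026.

\bibitem[Noci et~al.(2021)]{noci2021}
L.~Noci, G.~Bachmann, K.~Roth, S.~Nowozin, and T.~Hofmann.
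\newblock Precise characterization of the prior predictive distribution of deep ReLU networks.
\newblock \emph{Neural Information Processing Systems}, 2021. arXiv:2106.06615.

\bibitem[Roberts et~al.(2022)]{roberts2022}
D.~A. Roberts, S.~Yaida, and B.~Hanin.
\newblock \emph{The Principles of Deep Learning Theory}.
\newblock Cambridge University Press, 2022. arXiv:2106.10165.

\bibitem[Schoenholz et~al.(2017)]{schoenholz2017}
S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein.
\newblock A correspondence between random neural networks and statistical field theory.
\newblock arXiv:1710.06570, 2017.

\bibitem[Zavatone-Veth and Pehlevan(2021)]{zavatone2021}
J.~A. Zavatone-Veth and C.~Pehlevan.
\newblock Exact marginal prior distributions of finite Bayesian neural networks.
\newblock \emph{Neural Information Processing Systems}, 2021.

\end{thebibliography}

\end{document}
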